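\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\pO}{\partial\Omega}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sS}{\mathsf S}
\newcommand{\sZ}{\mathsf Z}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Dv}{div}

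\title{The Calder\'on problem via random experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the Dirichlet-to-Neumann operator, and of the conductivity, from $N$ independent Gaussian boundary voltages of Mat\'ern type in dimension $d\ge2$. Suppose that the resulting currents are recorded. We give an explicit algorithm which, for any bounded measurable conductivity, returns a DeepONet approximating the Dirichlet-to-Neumann operator with error $\exp(-cN^{1/(d-1)})$. In the plane, no method that tolerates polynomially small noise does better, even with adaptively chosen voltages. It follows that conductivities of mild regularity are recovered at an algebraic rate in $N$. Suppose instead that only the values of the Dirichlet-to-Neumann form on all pairs of these voltages are recorded. We prove that the rate is then at best logarithmic, even for exact data and smooth conductivities.
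\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Setting: the Calder\'on problem with random voltages}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded smooth domain. Fix $M\ge2$, and let $\ca X_M$ be the set of measurable functions $a$ on $\Omega$ with $1/M\le a\le M$. Given a \emph{conductivity} $a\in\ca X_M$ and a \emph{voltage} $f\in H^{1/2}(\pO)$, let $u_a^f\in H^1(\Omega)$ solve
\begin{equation}\label{eq:pde}
\begin{cases}\Dv(a\nabla u)=0&\text{in }\Omega,\\ u=f&\text{on }\pO.\end{cases}
\end{equation}
The \emph{Dirichlet-to-Neumann operator} sends the voltage to the current:
\[
\Lambda_a:H^{1/2}(\pO)\to H^{-1/2}(\pO),\qquad \Lambda_af=a\,\partial_\nu u_a^f|_{\pO}.
\]
Calder\'on \cite{Cal} asked whether, and how, $a$ can be recovered from $\Lambda_a$.

\medskip

Castro, Mu\~noz and Valenzuela \cite{CMV} placed this question in the framework of operator learning. They equip the voltages with a measure $\mu$ of finite second moment, and regard $\Lambda_a$ as an element of either of the Hilbert spaces
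\begin{equation}\label{eq:VW}
V_\mu=L^2\big(\mu;H^{-1/2}(\pO)\big),\qquad W_\mu=L^2(\mu\otimes\mu;\R).
\end{equation}
In the second case $\Lambda_a$ is identified with the form $(f,g)\mapsto\ip{\Lambda_af,g}$. They prove that $\Lambda_a$, the mapping $a\mapsto\Lambda_a$ and its inverse are approximated in mean square by DeepONets, and they treat the inverse in both spaces. These are existence theorems. They give no rate, and the computation of the networks is left open there.

\subsection{Brief review of results on the Calder\'on problem}

Uniqueness was proved by Sylvester and Uhlmann \cite{SU} for smooth conductivities when $d\ge3$, and by Astala and P\"aiv\"arinta \cite{AP} for bounded ones when $d=2$. Alessandrini \cite{Ale} obtained logarithmic stability. His estimate was extended to rougher conductivities in \cite{CFR,CGR}, and Mandache \cite{Man} showed that the logarithm cannot be avoided. Abraham and Nickl \cite{AN} proved the statistical counterpart of these results.

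\medskip

With \textbf{finitely many measurements}, most results concern finite-dimensional families of conductivities; see \cite{AS,Har}, and \cite{APSS,Single} for random measurements. Alberti, Aroua, Felisi and Santacesaria \cite{AAFS} recently showed that $N$ Steklov modes capture the difference of two boundary maps up to an error $\exp(-cN^{1/(d-1)})$. They assume that the boundary is analytic and that the conductivities equal $1$ near it, so that the difference is a smoothing operator. If $a$ is unknown near $\pO$, then $\Lambda_a-\Lambda_1$ need not even be compact.

\subsection{Main goal}

We ask \emph{how many voltages drawn from $\mu$ are needed to learn $\Lambda_a$ and $a$}. When the covariance of $\mu$ has algebraically decaying eigenvalues, a Monte Carlo or low-rank approximation of $\Lambda_a$ has an error $N^{-c}$. Logarithmic stability turns this into $(\log N)^{-\theta}$ for the conductivity, which suggests that exponentially many experiments are needed.

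We show that the answer depends on which space in \eqref{eq:VW} is sampled. For $W_\mu$, exponentially many samples are indeed necessary. For $V_\mu$, polynomially many suffice, because $\Lambda_a$ itself can be learned from polylogarithmically many.

\subsection*{Organization of this paper}
Section \ref{S:learn} reviews related work on learning. Section \ref{S:exp} describes the data, and Section \ref{S:main} states the results. Section \ref{S:DN} collects elliptic estimates. Section \ref{S:matrix} converts $\Lambda_a$ into a structured matrix, and Section \ref{S:alg} recovers such matrices from samples. The upper bounds are proved in Section \ref{S:upper} and the lower bounds in Section \ref{S:lower}. Section \ref{S:disc} discusses limitations.

\section{Learning techniques for elliptic operators}\label{S:learn}

\subsection{Brief overview}

Bebendorf and Hackbusch \cite{BH} proved that Green's functions with bounded measurable coefficients have small numerical rank away from the diagonal. The sharp local approximation rate behind this property is due to Hauck, Ma and Peterseim \cite{HMP}. Sch\"afer and Owhadi \cite{SO}, and Boull\'e, Halikias and Townsend \cite{BHT}, learn Green's operators from polylogarithmically many input-output pairs. Their inputs are designed, with supports that follow a multiscale partition, and their outputs are observed inside the domain. For independent Gaussian inputs and pseudodifferential operators, Chen and Sanz-Alonso \cite{CS} reach accuracy $\varepsilon$ from about $\varepsilon^{-1/q}$ noiseless pairs, where $q$ can be made large by using smoother wavelets.

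\medskip

For hierarchical matrices, Levitt and Martinsson \cite{LM} introduced \emph{block nullification}, which works with unstructured Gaussian vectors. Amsel et al.\ \cite{Ams} proved error bounds for a version that draws new vectors at every level, and Yesypenko \cite{Yes} studies quasi-optimal recovery of $\ca H^2$ matrices. The algorithm of Section \ref{S:alg} is a thresholded variant of these methods, and its design is not claimed as new. We give a self-contained analysis because we need a particular amplification bound for one noisy set of samples.

\subsection{Learning techniques in the Calder\'on problem}

After \cite{CMV}, de Hoop, Kovachki, Lassas and Nelsen \cite{dHKLN} proved a uniform, noise-robust approximation theorem for the inverse map. Kow, Aspri, Francini and Wang \cite{KAFW} bounded the size of neural operators approximating the Dirichlet-to-Neumann map. These works concern what a network can express. The architecture of Molinaro, Yang, Engquist and Mishra \cite{MYEM} takes finitely many boundary experiments as input. We study how much information such an input contains.

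\section{First introduction to random experiments}\label{S:exp}

We write $\norm{\cdot}_t$ for the norm of $H^t(\pO)$, and $\norm{\cdot}_{t\to-1/2}$ for the norm of operators from $H^t(\pO)$ to $H^{-1/2}(\pO)$.

\begin{assumption}\label{ass}
The measure $\mu$ is a centered Gaussian measure on $H^{1/2}(\pO)$, and there are $\beta>d/2$ and $K\ge1$ such that
\[
K^{-2}\norm\varphi_{-\beta}^2\le\int\ip{\varphi,f}^2\mu(df)\le K^2\norm\varphi_{-\beta}^2,\qquad\varphi\in H^{-1/2}(\pO).
\]
\end{assumption}

This assumption is in force throughout. The model is the Mat\'ern field with covariance $(1-\Delta_{\pO})^{-\beta}$. By Weyl's law, $\int\norm f_t^2\,\mu(df)$ is finite if and only if $t<\beta-\frac{d-1}2$. Thus $\beta>d/2$ is exactly the second moment condition of \cite{CMV}.

\begin{definition}
Let $f_1,\dots,f_N$ be independent with law $\mu$.
\begin{itemize}
\item \textbf{Cauchy data} with noise level $\delta\in[0,\frac12]$ are pairs $(f_i,y_i)_{i\le N}$ such that
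\begin{equation}\label{eq:noise}
\norm{y_i-\Lambda_af_i}_{-1/2}\le\delta\norm{f_i}_{1/2}.
\end{equation}
\item \textbf{Gram data} consist of $f_1,\dots,f_N$ and the exact matrix $\Gamma(a)=(\ip{\Lambda_af_i,f_j})_{i,j\le N}$.
\end{itemize}
\end{definition}

Cauchy data are samples of $\Lambda_a\in V_\mu$. Gram data contain $\lfloor N/2\rfloor$ independent samples of $\Lambda_a\in W_\mu$, together with all cross terms.

\medskip

In \cite{CMV}, following \cite{CC,LJK}, a \emph{DeepONet} takes finitely many coordinates in an orthonormal basis, applies a neural network, and expands the result in a second orthonormal basis. We call it \emph{linear} if the network realizes a linear map. Every linear map is a ReLU network with one hidden layer, since $x=x_+-(-x)_+$.

\section{Main Results}\label{S:main}

Unless stated otherwise, positive constants $C,c$ depend only on $\Omega,M,\beta,K$ and on the regularity indices in the statement at hand.

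\subsection{Approximation of $\Lambda_a$ from Cauchy data}

\begin{theorem}\label{T1}
There is an explicit randomized algorithm, depending only on $\Omega,M,\beta,K,N,\delta$, which turns Cauchy data into a linear DeepONet $F$ with the following property. For every $a\in\ca X_M$, with probability at least $1-Ce^{-cN}$, one has for all $y_i$ satisfying \eqref{eq:noise} and all $t>1/2$
\begin{equation}\label{eq:T1}
\norm{\Lambda_a-F}_{t\to-1/2}\le C_t\,\ca E^{c_t},\qquad\ca E:=\exp\big(-N^{1/(d-1)}\big)+\delta .
\end{equation}
In particular $\norm{\Lambda_a-F}_{V_\mu}\le C\ca E^c$. For small $\varepsilon$, accuracy $\varepsilon$ in $V_\mu$ is reached with
\[
N=O\big(\log^{d-1}(1/\varepsilon)\big),\qquad\delta=\varepsilon^{A_0},
\]
for a constant $A_0$, and with a DeepONet of size at most $\varepsilon^{-C}$.
\end{theorem}

No regularity of $a$ is assumed, and nothing about $a$ is known near the boundary. The proof applies without change to symmetric matrix-valued conductivities.

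\begin{remark}
It is asked in \cite[Section 4.1]{CMV} whether DeepONets approximate $\Lambda_a$ uniformly in $f$. Estimate \eqref{eq:T1} gives this on the unit ball of $H^t(\pO)$ for every $t>1/2$. It fails for $t=1/2$. Indeed, any DeepONet takes the same value at $f$ and $-f$ for some $f$ of mean zero with $\norm f_{1/2}=1$, whereas $\norm{\Lambda_af}_{-1/2}\ge c$ for such $f$.
\end{remark}

\subsection{Recovery of the conductivity from Cauchy data}

Fix $\gamma\in(0,\frac12)$ and set
\[
\ca Y=\{a\in\ca X_M:\norm a_{H^\gamma(\Omega)}\le M\}\ \text{ if }d=2,\qquad
\ca Y=\{a\in\ca X_M:\norm a_{C^{1,\gamma}(\overline\Omega)}\le M\}\ \text{ if }d\ge3 .
\]
The planar class allows discontinuities, and these may reach the boundary.

\begin{theorem}\label{T2}
There are $\theta>0$ and an estimator $\hat a$ based on Cauchy data such that, for every $a\in\ca Y$, with probability at least $1-Ce^{-cN}$,
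\[
\norm{\hat a-a}_{L^2(\Omega)}\le C\big(N^{-\theta/(d-1)}+|\log\delta|^{-\theta}\big).
\]
The last term is absent when $\delta=0$.
\end{theorem}

Here $\theta$ is the exponent of logarithmic stability for complete data; see Theorem \ref{thm:stab}.

\subsection{Recovery of the conductivity from Gram data}

For an integer $s\ge2$, let $\ca B_s=\{a\in C^\infty(\overline\Omega):\norm{a-1}_{C^s}\le\frac12\}$. This is a subset of $\ca Y$ if $M$ is large.

\begin{theorem}\label{T3}
For every sufficiently large $N$ there is a probability measure $\eta_N$ on $\ca B_s$ with the following property. If $a\sim\eta_N$ is independent of the voltages, then every measurable estimator $\hat a$ based on Gram data, randomized or not, satisfies
\[
\PP\big(\norm{\hat a-a}_{L^2(\Omega)}\ge c(\log N)^{-s}\big)\ge\tfrac13 .
\]
\end{theorem}

The data in Theorem \ref{T3} are exact, and the estimator need not be continuous. The statement therefore does not follow from exponential instability alone. A logarithmic rate is attainable, by Remark \ref{rem:gram}. Theorems \ref{T2} and \ref{T3} together show that the sample complexities of the two spaces in \eqref{eq:VW} are exponentially far apart.

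\begin{remark}
One prior works for all large $N$. Mix the measures $\eta_{N_k}$, $N_k=2^{2^k}$, with weights proportional to $k^{-2}$. Given $N$, apply Theorem \ref{T3} with $N\le N_k<N^2$. The mean square error of every estimator based on Gram data is then at least $c(\log N)^{-2s}(\log\log N)^{-2}$.
\end{remark}

\subsection{Optimality in the plane}

\begin{theorem}\label{T4}
Let $A\ge1$ and let $\varepsilon$ be small. Consider a randomized procedure which chooses $N$ voltages adaptively, receives currents satisfying \eqref{eq:noise} with $\delta=\varepsilon^A$, and returns $F\in V_\mu$. Suppose that $\norm{\Lambda_a-F}_{V_\mu}\le\varepsilon$ with probability at least $\frac12$, for every $a\in\ca X_M$ and every admissible choice of the currents. Then $N\ge c_A\log(1/\varepsilon)$.
\end{theorem}

For $d=2$ and $A\ge A_0$ this matches Theorem \ref{T1}. Independent random voltages are then as good, up to a constant factor, as the best adaptive design.

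\subsection{Method of proof}

In wavelet coordinates scaled to $H^\beta(\pO)$, the voltages become nearly white noise. The operator $\Lambda_a$ becomes a symmetric matrix whose far-field blocks have rank $O(\log^{d-1}(1/h))$, up to an error that is a power of the finest scale $h$. We recover this matrix from fine to coarse scales, using the same samples at every scale.

There are two difficulties. First, the subspaces learned at one scale depend on the samples, so concentration inequalities do not apply to them at the next. We keep them close to deterministic subspaces, in a norm that involves the samples. Second, errors grow from scale to scale. The initial error is $h^{2\beta-1}$, and we bound the total amplification by $h^{-(d-1)-\epsilon}$ for arbitrarily small $\epsilon$. The product is small precisely when $\beta>d/2$.

For Theorem \ref{T3} we place $N(N+1)/2$ tiny random inclusions near the boundary. Random voltages oscillate almost independently at these points. The inclusions therefore act on $\Gamma(a)$ as a noise of size $N^{-C}$ \emph{in every direction}, and this hides interior details of size $1/\log N$.

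\section{Some estimates for the Dirichlet-to-Neumann operator}\label{S:DN}

From now on we put
\[
D=d-1,\qquad\alpha=\beta-\tfrac12,\qquad\sigma=2\alpha-D=2\beta-d>0 .
\]

\subsection{Weak formulation}

For any $v\in H^1(\Omega)$ with trace $g$ one has $\ip{\Lambda_af,g}=\int_\Omega a\nabla u^f_a\cdot\nabla v$. This form is symmetric, and $\norm{u_a^f}_{H^1}\le C\norm f_{1/2}$. We use the standard relations
\begin{align}
\ip{(\Lambda_{a_1}-\Lambda_{a_2})f,g}&=\int_\Omega(a_1-a_2)\nabla u_{a_1}^f\cdot\nabla u_{a_2}^g,\label{eq:ale}\\
\norm{u^f_{a_1}-u^f_{a_2}}_{H^1}&\le C\norm{a_1-a_2}_{L^\infty}\norm f_{1/2}.\label{eq:lip}
\end{align}
If $\varrho$ is Lipschitz and $\varrho f=0$ on $\pO$, testing \eqref{eq:pde} with $\varrho^2u^f_a$ gives Caccioppoli's inequality
\begin{equation}\label{eq:cacc}
\norm{\varrho\nabla u_a^f}_{L^2(\Omega)}\le C\norm{u_a^f\nabla\varrho}_{L^2(\Omega)}.
\end{equation}
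We also use Meyers' theorem \cite{Meyers}. For $p>2$ close to $2$, uniformly in $a\in\ca X_M$, it gives $\norm{u_a^f}_{W^{1,p}(\Omega)}\le C\norm f_{W^{1-1/p,p}(\pO)}$. Its interior version bounds the $W^{1,p}$ norm of a solution on a relatively compact subdomain by its $H^1$ norm.

\begin{lemma}\label{lem:meyers}
For every $t>\frac12$ there is $t'\in(0,\frac12)$ such that $|\ip{\Lambda_af,g}|\le C\norm f_t\norm g_{t'}$ for all $a\in\ca X_M$.
\end{lemma}

\begin{proof}
Take $p>2$ so close to $2$ that Meyers' theorem applies and $H^t(\pO)\subset W^{1-1/p,p}(\pO)$. Let $1/p<t'<1/2$, and let $p'$ be the conjugate exponent. The harmonic extension $v$ of $g$ satisfies $\norm v_{W^{1,p'}}\le C\norm g_{W^{1/p,p'}}\le C\norm g_{t'}$. Now apply H\"older's inequality.
\end{proof}

\subsection{Low rank away from the diagonal}

We write $s_n(T)=\sup_{\dim V=n}\min_{0\neq x\in V}\norm{Tx}/\norm x$ for the singular values of an operator between Hilbert spaces. For a cube $q$, let $\lambda q$ be the concentric cube dilated by $\lambda$. The next lemma is a boundary version of the interior estimate of \cite{HMP}. Determinant arguments of this kind go back to \cite{CM,Li}.

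\begin{lemma}\label{lem:width}
Let $a\in\ca X_M$ and let $q\subset\R^d$ be a cube. On the space of $f\in H^{1/2}(\pO)$ vanishing on $\pO\cap2q$, define $T_qf=\nabla u_a^f|_{\Omega\cap\frac32q}\in L^2$. Then $s_n(T_q)\le C\exp(-cn^{1/D})$.
\end{lemma}

\begin{proof}
Let $r$ be the side of $q$. Extended by zero outside $\Omega$, the function $u=u_a^f$ belongs to $H^1$ of the interior of $2q$. Fix an integer $k\ge1$, and put
\[
q_i=\big(\tfrac32+\tfrac i{2k}\big)q,\qquad\ca Q_i(f)=\int_{q_i}|\nabla u|^2,\qquad0\le i\le k .
\]
Consecutive boundaries are at distance $w=r/(4k)$. By \eqref{eq:cacc}, $\ca Q_i(f)\le Cw^{-2}\int_\Sigma u^2$, where $\Sigma$ is the cubical shell of width $w/2$ around $q_i$.

Cover $\Sigma$ by the cells of a grid of side $\epsilon w$, with $\epsilon\le\frac12$. There are at most $C\epsilon^{-d}k^D$ such cells, and all lie in $q_{i+1}$. If $u$ has mean zero on each of them, Poincar\'e's inequality gives $\ca Q_i(f)\le C\epsilon^2\ca Q_{i+1}(f)$. Fixing $\epsilon$ small, we get $\ca Q_i\le\frac14\ca Q_{i+1}$ on a subspace of codimension at most $C_*k^D$.

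Let $V$ have dimension $n\ge2C_*k^D$. We look for a nonzero $f\in V$ with $\ca Q_0(f)\le2^{-k}\ca Q_k(f)$, and may assume that $\ca Q_0$ is positive definite on $V$. All eigenvalues of $\ca Q_i|_V$ relative to $\ca Q_{i+1}|_V$ are at most $1$, and at least $n/2$ of them are at most $\frac14$. Hence $\det\ca Q_0|_V\le2^{-nk}\det\ca Q_k|_V$, and the required $f$ exists. Since $\ca Q_k(f)\le C\norm f^2_{1/2}$, the lemma follows with $k=\lfloor(n/2C_*)^{1/D}\rfloor$. If this integer is zero, the bound is trivial.
\end{proof}

\subsection{Stability in a weak norm}

\begin{theorem}[\cite{CFR} for $d=2$, \cite{CGR} for $d\ge3$]\label{thm:stab}
Let $\Omega$ be a disc if $d=2$, and any bounded smooth domain if $d\ge3$. There is $\theta>0$ such that $\norm{a_1-a_2}_{L^2}\le C|\log\varepsilon|^{-\theta}$ whenever $a_1,a_2\in\ca Y$ and $\norm{\Lambda_{a_1}-\Lambda_{a_2}}_{1/2\to-1/2}\le\varepsilon\le\frac12$.
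\end{theorem}

The norm in this theorem is the endpoint excluded from \eqref{eq:T1}. We need the following variant.

\begin{lemma}\label{lem:weak}
If $a_1,a_2\in\ca Y$ and $\norm{\Lambda_{a_1}-\Lambda_{a_2}}_{1\to-1/2}\le\varepsilon\le\frac12$, then $\norm{a_1-a_2}_{L^2(\Omega)}\le C|\log\varepsilon|^{-\theta}$.
\end{lemma}

\begin{proof}
Put $T=\Lambda_{a_1}-\Lambda_{a_2}$. We may assume that $\varepsilon$ is small.

\medskip\noindent
\textbf{Case $d=2$.} Extend $a_1,a_2$ by $1$ to a disc $\Omega'\supset\overline\Omega$. The extensions are bounded in $H^\gamma(\Omega')$ because $\gamma<\frac12$. Let $T'$ be the difference of their Dirichlet-to-Neumann operators. Let $u_1,u_2$ be the corresponding solutions in $\Omega'$ with boundary values $f,g$. Applying \eqref{eq:ale} in both domains gives
\[
\ip{T'f,g}=\ip{T(u_1|_{\pO}),u_2|_{\pO}}.
\]
By the interior Meyers estimate and the trace theorem, $\norm{u_1|_{\pO}}_t\le C\norm f_{H^{1/2}(\partial\Omega')}$ for some $t\in(\frac12,1)$. By interpolation, $\norm T_{t\to-1/2}\le C\varepsilon^{2t-1}$. Hence $\norm{T'}_{1/2\to-1/2}\le C\varepsilon^{2t-1}$, and Theorem \ref{thm:stab} applies in $\Omega'$.

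\medskip\noindent
\textbf{Case $d\ge3$.} The conductivities are uniformly Lipschitz. Duality and $H^2$ regularity therefore give $\norm{u_{a_1}^f}_{L^2}\le C\norm f_0$. Let $m_0=\max_{\pO}|a_1-a_2|$ and $\varrho=\dist(\cdot,\pO)$, so that $|a_1-a_2|\le m_0+C\varrho$. By \eqref{eq:ale} and \eqref{eq:cacc},
\[
\norm{Tf}_{-1/2}\le C\big(m_0\norm f_{1/2}+\norm f_0\big).
\]
Use this for the Laplace--Beltrami frequencies of $f$ above $1/\varepsilon$, and the hypothesis for the others. The result is $\norm T_{1/2\to-1/2}\le C(m_0+\varepsilon^{1/2})$.

We bound $m_0$ by the classical device of concentrated voltages \cite{KV}. After exchanging $a_1$ and $a_2$ if necessary, $(a_1-a_2)(x_0)=m_0$ at some $x_0\in\pO$. Let $f$ be a rescaled bump supported in $B(x_0,\varepsilon)$ with $\norm f_{1/2}=1$. Then $\norm f_0\le C\varepsilon^{1/2}$ and $\norm f_1\le C\varepsilon^{-1/2}$. Thus $u=u_{a_1}^f$ satisfies $\norm u_{L^2}\le C\varepsilon^{1/2}$ and $c\le\norm{\nabla u}_{L^2}\le C$. Inequality \eqref{eq:cacc} with the weight $(|x-x_0|-\varepsilon)_+$ gives $\norm{\,|x-x_0|\nabla u}_{L^2}\le C\varepsilon^{1/2}$. By Dirichlet's principle for $a_2$,
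\[
C\varepsilon^{1/2}\ge\ip{Tf,f}\ge\int_\Omega(a_1-a_2)|\nabla u|^2\ge\int_\Omega(m_0-C|x-x_0|)|\nabla u|^2\ge cm_0-C\varepsilon^{1/2}.
\]
So $\norm T_{1/2\to-1/2}\le C\varepsilon^{1/2}$, and Theorem \ref{thm:stab} applies.
\end{proof}

\section{A matrix characterization of the Dirichlet-to-Neumann operator}\label{S:matrix}

\subsection{Choice of coordinates}

Take finitely many charts $\phi_k$ of $\pO$ and subordinate smooth functions $\chi_k$ with $\sum\chi_k^2=1$. Take a compactly supported orthonormal wavelet basis of $L^2(\R^D)$ of smoothness greater than $\beta$. Its levels are $j\ge0$, with the scaling functions placed at level $0$.

Let $\ca I$ be the set of pairs $\lambda=(k,w)$, where $w$ is a basis function whose support meets $\phi_k(\supp\chi_k)$. Let $j(\lambda)$ be the level of $w$, and choose $x_\lambda\in\supp\chi_k$ with $\phi_k(x_\lambda)\in\supp w$. Define
\[
\psi_\lambda=\chi_k\,(w\circ\phi_k),\qquad\ip{\tilde\psi_\lambda,f}=\int_{\R^D}\big((\chi_kf)\circ\phi_k^{-1}\big)\,w .
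\]
Then $f=\sum\ip{\tilde\psi_\lambda,f}\psi_\lambda$. For a fixed integer $j_0\ge0$ and all $x,r,j$, we have
\begin{equation}\label{eq:count}
\supp\psi_\lambda\subset B\big(x_\lambda,\tfrac1{10}2^{j_0-j(\lambda)}\big),\qquad
\#\{\lambda:j(\lambda)=j,\ x_\lambda\in B(x,r)\}\le C(1+2^jr)^D .
\end{equation}
Introduce the synthesis and analysis operators, and the weighted norms,
\[
\sS x=\sum_\lambda2^{-\beta j(\lambda)}x(\lambda)\psi_\lambda,\qquad
\sA f=\big(2^{\beta j(\lambda)}\ip{\tilde\psi_\lambda,f}\big)_\lambda,\qquad
|x|_t^2=\sum_\lambda4^{(t-\beta)j(\lambda)}x(\lambda)^2 .
\]
Thus $|\cdot|_\beta$ is the $\ell^2$ norm $|\cdot|$. The wavelet characterization of Sobolev spaces \cite{Meyer} gives
\begin{equation}\label{eq:frame}
\sS\sA=\Id,\qquad\norm{\sS x}_t\le C|x|_t,\qquad|\sA f|_t\le C\norm f_t\qquad(0\le t\le\beta).
\end{equation}

These coordinates are redundant, so $\sA f$ has a degenerate covariance. We repair this with artificial noise in the kernel of $\sS$. Let $\omega_1,\dots,\omega_N$ be independent standard Gaussian sequences on $\ca I$, independent of the voltages. Since $2\alpha>D$, we have $|\omega_i|_{1/2}<\infty$ almost surely. Put
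\[
\xi_i=\sA f_i+(\Id-\sA\sS)\omega_i .
\]

\begin{lemma}\label{lem:white}
One has $\sS\xi_i=f_i$. Moreover, there is $K_0\ge1$ with the following properties.
\begin{itemize}
\item[(i)] Let $E$ be a fixed space of finitely supported sequences with $\dim E\le N/16$. With probability at least $1-2e^{-N/32}$,
\[
K_0^{-2}|x|^2\le\frac1N\sum_i(x\cdot\xi_i)^2\le K_0^2|x|^2\qquad\text{for all }x\in E .
\]
\item[(ii)] Let $w_\lambda\ge0$ be fixed summable weights. With probability at least $1-e^{-N}$,
\[
\frac1N\sum_i\sum_\lambda w_\lambda\,\xi_i(\lambda)^2\le C\sum_\lambda w_\lambda .
\]
\end{itemize}
\end{lemma}

\begin{proof}
The first claim follows from $\sS\sA=\Id$. By Assumption \ref{ass}, for finitely supported $x$ the variance of $x\cdot\xi_i$ is comparable to
\[
\norm{\sA^*x}_{-\beta}^2+|x-\sS^*\sA^*x|^2 .
\]
By \eqref{eq:frame} this is at most $C|x|^2$. It is at least $c|x|^2$, because $|x|\le|x-\sS^*\sA^*x|+C\norm{\sA^*x}_{-\beta}$.

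For $n\le N/16$, the singular values of a standard Gaussian $N\times n$ matrix lie in $[\frac12\sqrt N,\frac32\sqrt N]$ with probability at least $1-2e^{-N/32}$ \cite[Theorem II.13]{DS}. This proves (i).

For (ii), normalize $\sum w_\lambda=1$. For small $c$ we have $\E e^{c\xi_i(\lambda)^2}\le2$ for all $\lambda$. By Jensen's inequality, $\E\exp(c\sum w_\lambda\xi_i(\lambda)^2)\le2$. Independence in $i$ and Markov's inequality finish the proof.
\end{proof}

\subsection{The hierarchy}

For a set of indices $Q$, we denote the coordinate projection by $1_Q$. Matrix norms without a subscript are spectral norms.

\begin{definition}\label{def:hier}
A \emph{hierarchy} of depth $L\ge1$ on a finite set $I$, with parameters $b,\kappa\ge1$, consists of families $\ca T_0=\{I\},\ca T_1,\dots,\ca T_L$. Each family is made of pairwise disjoint nonempty subsets of $I$, called \emph{clusters}, and carries a reflexive symmetric relation of being \emph{neighbors}. We require:
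\begin{itemize}
\item Each cluster of $\ca T_{\ell+1}$ is contained in one of $\ca T_\ell$, its parent.
\item For $\ell<L$, each $Q\in\ca T_\ell$ has at most $b$ children. The set $Q^\circ$ of its indices lying in no child has at most $b$ elements.
\item Each cluster has at most $\kappa$ neighbors, and parents of neighbors are neighbors.
\end{itemize}
The clusters of $\ca T_L$ are called \emph{leaves}. We write $Q^*$ for the union of the neighbors of $Q$. The \emph{far-field block} of a matrix $B$ is $B_Q=1_QB1_{I\setminus Q^*}$.
\end{definition}

Fix an integer $p\ge4\alpha/\sigma$. For integers $m,L\ge1$, put
\begin{equation}\label{eq:B}
h=2^{-mL},\qquad I=\{\lambda:j(\lambda)\le pmL\},\qquad B=1_I\sS^*\Lambda_a\sS1_I .
\end{equation}
The matrix $B$ is symmetric, and $|I|\le Ch^{-pD}$.

\begin{lemma}\label{lem:hier}
There is a hierarchy of depth $L$ on $I$, independent of $a$, with $\kappa=3^d$, $b\le C2^{mD}$ and at most $Ch^{-D}$ clusters, such that:
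\begin{itemize}
\item[(i)] $\sum_{\lambda\in Q^*}4^{-\alpha j(\lambda)}\le Ch^{2\alpha}$ for every leaf $Q$;
\item[(ii)] for some $k\le C(mL)^D$, one has $s_{k+1}(B_Q)\le h^{pD+2\alpha}$ for every cluster $Q$ and every $a\in\ca X_M$.
\end{itemize}
The constants do not depend on $m$ or $L$.
\end{lemma}

\begin{proof}
For $1\le\ell\le L$ and a half-open dyadic cube $q\subset\R^d$ of side $r=2^{-m\ell}$, let
\[
Q=\{\lambda\in I:x_\lambda\in q,\ j(\lambda)\ge m\ell+j_0\}.
\]
The nonempty sets of this form make up $\ca T_\ell$. Two of them are neighbors if the closures of their cubes meet. The bounds on $b$ and on the number of clusters follow from \eqref{eq:count} and from the fact that $\pO$ is a compact smooth hypersurface. The sum in (i) is at most $C\sum_{j\ge mL}(2^jh)^D4^{-\alpha j}\le Ch^{2\alpha}$.

For (ii), note that $B_I=0$, and let $\ell\ge1$. If $\lambda\in Q$, then $\supp\psi_\lambda\subset\frac65q$. If $\lambda\notin Q^*$ and $j(\lambda)\ge m\ell+j_0$, then $\psi_\lambda$ vanishes on $2q$. At each lower level, at most $C$ of the $\psi_\lambda$ fail to vanish on $2q$. Remove these at most $CmL$ columns from $B_Q$, and call the result $B_Q'$.

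Any $g$ supported in $\frac65q$ has an extension supported in $\frac32q$ with $H^1$ norm at most $Cr^{-1}\norm g_{1/2}$; multiply a bounded extension by a cutoff. The weak formulation then gives $|B_Q'x|\le Ch^{-1}\norm{T_q\sS x}_{L^2}$ for $x$ supported on the remaining columns. By Lemma \ref{lem:width}, $s_n(B'_Q)\le Ch^{-1}\exp(-cn^{1/D})$. Take $n$ to be a large multiple of $(mL)^D$, and restore the removed columns.
\end{proof}

\section{Description of the required algorithm}\label{S:alg}

This section is deterministic. We are given a hierarchy on $I$ and matrices $\Xi,Y\in\R^{I\times N}$ with
\[
Y=B\Xi+R,
\]
where $B$ is symmetric and $B,R$ are unknown. The symbol ${}^+$ denotes the Moore--Penrose inverse.

\subsection{The algorithm}

We maintain an orthogonal projection $P$ and a matrix $J$ which approximates $(\Id-P)B$. Fix thresholds $\tau_\ell>0$, and start from $P=\Id$, $J=0$. For $\ell=L,L-1,\dots,0$ do the following.
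\begin{enumerate}
\item Put $\tilde Y=Y-J^T\Xi$. For $Q\in\ca T_\ell$ put $P_Q=1_QP$, $P_{Q^*}=1_{Q^*}P$ and
\[
X_Q=\begin{cases}0,&\ell=L,\\(P_{Q^*}\Xi)^+,&\ell<L,\end{cases}\qquad O_Q=\Id-X_Q\Xi,\qquad Y_Q=P_Q\tilde YO_Q .
\]
\item Let $\Pi_Q$ be the orthogonal projection onto the left singular vectors of $Y_Q$ with singular value greater than $\tau_\ell$. Put $\Delta_Q=P_Q-\Pi_Q$.
\item Replace $P$ by $P-\sum_{Q\in\ca T_\ell}\Delta_Q$, and $J$ by $J+\sum_{Q\in\ca T_\ell}\Delta_Q(J^T+\tilde YX_Q)$.
\end{enumerate}
The output is the final $J$. Multiplication by $O_Q$ is the block nullification of \cite{LM}: it removes the near field.

\medskip

Write $G=(\Id-P)B-J$ for the error, which is initially zero. A direct induction shows that after level $\ell$:
\begin{itemize}
\item $P=1_{I\setminus\bigcup\ca T_\ell}+\sum_{Q\in\ca T_\ell}\Pi_Q$, with $\ran\Pi_Q\subset\R^Q$;
\item the entries of $J$ and $J^T$ are supported in $\bigcup_{Q\in\ca T_\ell}Q\times Q^*$;
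\item the rows of $G$ outside $\bigcup\ca T_\ell$ vanish.
\end{itemize}
In particular $P_Q$ and $P_{Q^*}$ are orthogonal projections. For $\ell<L$, the matrix $O_Q$ is the orthogonal projection onto $(\Xi^T\ran P_{Q^*})^\perp$.

\subsection{How to measure errors}

For $x\in\R^I$, and for matrices $A$ with values in $\R^I$, define
\[
|x|_\Xi=|x|+|\Xi^Tx|,\qquad\norm A_\Xi=\sup_{|z|\le1}|Az|_\Xi .
\]
Then $\norm{AA'}_\Xi\le\norm A_\Xi\norm{A'}$ and $\norm A\le\norm A_\Xi\le(1+\norm\Xi)\norm A$.

For each cluster let $B_Q^0=1_QB_Q^01_{I\setminus Q^*}$ be an approximation of $B_Q$. It is used only in the analysis. Put $U_Q=\ran B_Q^0$ and $Z_Q=\ran(B_Q^0)^T$. For a leaf put $E_Q=U_Q+Z_Q$. For any other cluster put
\[
E_Q=U_Q+Z_Q+\sum_{Q'\text{ neighbor of }Q}\Big(\R^{(Q')^\circ}+\sum_{Q''\text{ child of }Q'}U_{Q''}\Big).
\]

\begin{proposition}\label{prop:alg}
Let $K_0\ge1$ and $\varepsilon>0$, and assume:
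\begin{itemize}
\item[(H1)] $K_0^{-1}|x|\le|\Xi^Tx|\le K_0|x|$ for all clusters $Q$ and all $x\in E_Q$;
\item[(H2)] $\norm R\le\varepsilon$, and $(1+\norm\Xi)^2\norm{B_Q-B_Q^0}\le\varepsilon$ for all clusters $Q$;
\item[(H3)] $\norm{1_QB1_{Q^*}}_\Xi$, $\norm{1_QB1_{Q^*}\Xi}_\Xi$ and $\norm{1_QR}_\Xi$ are at most $\varepsilon$ for all leaves $Q$.
\end{itemize}
There are $C_1,C_2\ge1$, depending only on $K_0$, such that with
\[
\varepsilon_\ell=(C_2\kappa b)^{L-\ell}\varepsilon,\qquad\vartheta=\frac1{4K_0\sqrt{\kappa b}},\qquad\tau_\ell=\frac{C_1\varepsilon_\ell}\vartheta,
\]
the output satisfies $\norm{B-J}\le C_2(C_2\kappa b)^L\varepsilon$.
\end{proposition}

\begin{proof}
In this proof constants depend only on $K_0$. We show by downward induction that, after level $\ell$, every $Q\in\ca T_\ell$ has two properties.
\begin{itemize}
\item[(a)] For each $x\in\ran\Pi_Q$ there is $u\in U_Q$ with $|x-u|_\Xi\le\vartheta|x|$.
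\item[(b)] There is a matrix $G_Q$ with range in $U_Q$ such that $\norm{G_Q}\le C_0\tau_\ell$ and $\norm{1_QG-G_Q}_\Xi\le C_0\varepsilon_\ell$.
\end{itemize}
The constants $C_1\ge1$ and $C_0\ge1$ are fixed in Steps 2 and 4, independently of $C_2$. We then take $C_2=C_0(1+4K_0(1+K_0)C_1)$.

Fix $Q\in\ca T_\ell$. Below, $P,J,G$ are the values before level $\ell$, and $G'$ is the error after it. Let $\sZ$ be the orthogonal projection onto $Z_Q$. By (H1), $\norm{\sZ\Xi}\le K_0$.

\medskip\noindent
\textbf{Step 1. Consequences of the previous level.} Let $\ell<L$. The neighbors of $Q$ have at most $\kappa b$ children $Q''$ in total. A sum of the corresponding $G_{Q''}$ has range in $E_Q$. Its terms occupy disjoint rows, so its norm is at most $\sqrt{\kappa b}\,C_0\tau_{\ell+1}$. By (b) and (H1),
\begin{equation}\label{eq:G}
\norm{1_QG}_\Xi,\ \norm{1_{Q^*}G}_\Xi\le(1+K_0)\sqrt{\kappa b}\,C_0\tau_{\ell+1}+\kappa b\,C_0\varepsilon_{\ell+1}=\varepsilon_\ell .
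\end{equation}

Any $x\in\ran P_{Q^*}\oplus Z_Q$ is an orthogonal sum of a vector of $E_Q$ and of vectors in the spaces $\ran\Pi_{Q''}$. By (a) and the Cauchy--Schwarz inequality, there is $x'\in E_Q$ with $|x-x'|_\Xi\le\vartheta\sqrt{\kappa b}\,|x|=|x|/(4K_0)$. Hence (H1) gives
\begin{equation}\label{eq:cond}
(2K_0)^{-1}|x|\le|\Xi^Tx|\le2K_0|x|,\qquad x\in\ran P_{Q^*}\oplus Z_Q .
\end{equation}
In particular $P_{Q^*}\Xi X_Q=P_{Q^*}$. Since $|O_Q\Xi^Tz|=\min_{v\in\ran P_{Q^*}}|\Xi^T(z-v)|$, we also get
\begin{equation}\label{eq:XO}
\norm{X_Q}\le2K_0,\qquad|O_Q\Xi^Tz|\ge(2K_0)^{-1}|z|\quad(z\in Z_Q).
\end{equation}
For $\ell=L$, both \eqref{eq:G} and \eqref{eq:XO} hold because $G=0$, $X_Q=0$ and $O_Q=\Id$.

\medskip\noindent
\textbf{Step 2. The matrix $Y_Q$ samples the far field.} Define
\[
S_Q=\begin{cases}1_QB,&\ell=L,\\P_Q(B-J^T)-P_QBP_{Q^*},&\ell<L,\end{cases}\qquad H_Q=S_Q\Xi+P_QR .
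\]
For $\ell<L$ we have $P_Q\tilde Y=H_Q+P_QBP_{Q^*}\Xi$ and $P_{Q^*}\Xi O_Q=0$. For $\ell=L$ we have $P_Q\tilde Y=H_Q$. In both cases,
\begin{equation}\label{eq:id}
Y_Q=H_QO_Q,\qquad1_QG'=1_QG+\Delta_Q(S_Q-H_QX_Q).
\end{equation}
We claim that, for a suitable $C_1$,
\begin{equation}\label{eq:SH}
\norm{S_Q-B_Q^0}_\Xi+\norm{H_Q-B_Q^0\Xi}_\Xi\le C_1\varepsilon_\ell .
\end{equation}
For a leaf this follows from (H2) and (H3).

Let $\ell<L$. The symmetry of $B$ gives $B-J^T=BP+G^T$. Moreover, $J$ and $J^T$ vanish on $Q\times(I\setminus Q^*)$. Therefore
\[
S_Q=P_QB_Q+P_QG^T1_{Q^*},\qquad(1_Q-P_Q)B_Q=1_QG1_{I\setminus Q^*}.
\]
Since $B_Q(\Id-\sZ)=(B_Q-B_Q^0)(\Id-\sZ)$, it follows that
\[
S_Q-B_Q^0=-1_QG\sZ+P_QG^T1_{Q^*}+R_Q,\qquad\norm{R_Q}\le2\norm{B_Q-B_Q^0}.
\]
Each of the three terms has $\Xi$-norm at most $C\varepsilon_\ell$, both as it stands and after multiplication by $\Xi$ on the right.
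\begin{itemize}
\item For the first term, use \eqref{eq:G} and $\norm{\sZ\Xi}\le K_0$.
\item For the second, transposing \eqref{eq:G} bounds $\norm{G^T1_{Q^*}}$ and $\norm{G^T1_{Q^*}\Xi}$ by $\varepsilon_\ell$. Also $\norm{P_Q}_\Xi\le1+2K_0$ by \eqref{eq:cond}.
\item For the third, use (H2).
\end{itemize}
Finally $\norm{P_QR}_\Xi\le(1+2K_0)\varepsilon$. This proves \eqref{eq:SH}, and in particular
\begin{equation}\label{eq:YQ}
\norm{Y_Q-B_Q^0\Xi O_Q}_\Xi\le C_1\varepsilon_\ell=\vartheta\tau_\ell .
\end{equation}

\medskip\noindent
\textbf{Step 3. Proof of (a).} Any $x\in\ran\Pi_Q$ equals $Y_Qw$ for some $w$ with $|w|\le|x|/\tau_\ell$. By \eqref{eq:YQ}, the vector $u=B_Q^0\Xi O_Qw$ satisfies (a). Together with (H1), this gives $\norm{\Pi_Q}_\Xi\le C$. Consequently
\begin{equation}\label{eq:Delta}
|\Delta_Qy|_\Xi=|y-\Pi_Qy|_\Xi\le C|y|_\Xi,\qquad y\in\ran P_Q .
\end{equation}

\medskip\noindent
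\textbf{Step 4. Proof of (b).} Put $A_Q=(\sZ\Xi O_Q)^+\sZ(\Id-\Xi X_Q)$. By \eqref{eq:XO}, $\norm{A_Q}\le C$ and
\[
B_Q^0\Xi O_QA_Q=B_Q^0(\Id-\Xi X_Q).
\]
Hence \eqref{eq:SH} and \eqref{eq:YQ} give $\norm{S_Q-H_QX_Q-Y_QA_Q}_\Xi\le C\varepsilon_\ell$. This matrix has range in $\ran P_Q$. By \eqref{eq:G}, \eqref{eq:id} and \eqref{eq:Delta},
\[
\norm{1_QG'-\Delta_QY_QA_Q}_\Xi\le C\varepsilon_\ell .
\]
The singular value decomposition gives $\Delta_QY_Q=Y_Q\Theta$, where $\Theta$ is an orthogonal projection in $\R^N$ and $\norm{Y_Q\Theta}\le\tau_\ell$. Define $G_Q=B_Q^0\Xi O_Q\Theta A_Q$. Its range lies in $U_Q$, and \eqref{eq:YQ} gives
\[
\norm{\Delta_QY_QA_Q-G_Q}_\Xi\le C\varepsilon_\ell,\qquad\norm{G_Q}\le C\tau_\ell .
\]
This proves (b) and completes the induction.

\medskip\noindent
\textbf{Step 5. The root.} For $Q=I\in\ca T_0$ we have $B_Q^0=0$. Then \eqref{eq:YQ} gives $\Pi_Q=0$, so the final projection $P$ is zero. Also $G_Q=0$. Property (b) now gives $\norm{B-J}\le C_0\varepsilon_0\le C_2\varepsilon_0$.
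\end{proof}

\section{Approximation from Cauchy data}\label{S:upper}

\subsection{Proof of Theorem \ref{T1}}

\textbf{Step 1. Parameters.} Take $K_0$ from Lemma \ref{lem:white} and the hierarchy from Lemma \ref{lem:hier}. Then $C_2\kappa b\le C_32^{mD}$, with $C_3$ independent of $m$. Fix $m$ so large that
\begin{equation}\label{eq:m}
C_2\kappa b\le2^{m(D+\sigma/2)}.
\end{equation}
From now on constants may depend on $m$. Let $L\ge0$ be the largest integer such that
\[
L\le c_0N^{1/D}\qquad\text{and}\qquad h^{2\alpha}=2^{-2\alpha mL}\ge\delta,
\]
where the small constant $c_0$ is chosen in Step 2. Then $h\le C\ca E^c$. If $L=0$ we return $F=0$, and \eqref{eq:T1} is trivial.

Assume $L\ge1$. With $I$ and $B$ as in \eqref{eq:B}, form the matrices with columns
\[
\Xi=N^{-1/2}\big[1_I\xi_i\big]_{i\le N},\qquad Y=N^{-1/2}\big[1_I\sS^*y_i\big]_{i\le N}.
\]
They involve only finitely many linear functionals of each $f_i$ and $y_i$. Since $f_i=\sS\xi_i$, we have $Y=B\Xi+R$, where
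\begin{equation}\label{eq:R}
R=N^{-1/2}\big[1_I\sS^*r_i\big]_{i\le N},\qquad r_i=y_i-\Lambda_af_i+\Lambda_a\sS1_{\ca I\setminus I}\xi_i .
\end{equation}

\medskip\noindent
\textbf{Step 2. The good event.} Let $B_Q^0$ be the singular value decomposition of $B_Q$ truncated at the rank $k$ of Lemma \ref{lem:hier}. The spaces $E_Q$ depend on $a$ but not on the samples. Their dimension is at most $CL^D$, and there are at most $e^{CL}$ of them.

For $\ca J\subset\ca I$ put $v(\ca J)^2=N^{-1}\sum_i|1_{\ca J}\xi_i|_{1/2}^2$. Choose $c_0$ small, and note that $L\le c_0N$. Lemma \ref{lem:white} and a union bound show that, with probability at least $1-Ce^{-cN}$, condition (H1) holds together with
\begin{equation}\label{eq:good}
v(\ca I)\le C,\quad v(\ca I\setminus I)\le Ch^{p\sigma/2}\le Ch^{2\alpha},\quad\norm\Xi^2\le Ch^{-pD},\quad v(Q^*)\le Ch^\alpha\ \text{ for all leaves }Q .
\end{equation}
Here we used \eqref{eq:count} and Lemma \ref{lem:hier}(i), and we bounded $\norm\Xi$ by the Frobenius norm. This event does not depend on the $y_i$. We work on it from now on.

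\medskip\noindent
\textbf{Step 3. Conditions (H2) and (H3).} By \eqref{eq:noise}, \eqref{eq:R} and \eqref{eq:good},
\[
\Big(\frac1N\sum_i\norm{r_i}_{-1/2}^2\Big)^{1/2}\le Ch^{2\alpha}.
\]
Thus $\norm R\le Ch^{2\alpha}$. Lemma \ref{lem:hier}(ii) gives $(1+\norm\Xi)^2\norm{B_Q-B_Q^0}\le Ch^{2\alpha}$.

Let $Q$ be a leaf. For $z\in\R^I$ and $w\in\R^N$ we have
\[
\norm{\sS1_{Q^*}z}_{1/2}\le Ch^\alpha|z|,\qquad\norm{\sS1_{Q^*}\Xi w}_{1/2}\le Cv(Q^*)|w|\le Ch^\alpha|w| .
\]
The same bounds hold with $Q$ in place of $Q^*$. By duality, $|1_Q\sS^*\varphi|_\Xi\le Ch^\alpha\norm\varphi_{-1/2}$. Hence the three quantities in (H3) are at most $Ch^{2\alpha}$.

Proposition \ref{prop:alg} therefore applies with $\varepsilon=Ch^{2\alpha}$. The thresholds depend only on the parameters listed in the theorem. By \eqref{eq:m}, the output satisfies
\begin{equation}\label{eq:BJ}
\norm{B-J}\le Ch^{-D-\sigma/2}h^{2\alpha}=Ch^{\sigma/2}.
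\end{equation}

\medskip\noindent
\textbf{Step 4. The DeepONet.} Let $I_1=\{\lambda:2^{j(\lambda)}\le h^{-\sigma/(8\alpha)}\}\subset I$, and define
\[
F=\sA^*1_{I_1}J1_{I_1}\sA,\qquad T=\sS1_{I_1}\sA .
\]
Then $T^*\Lambda_aT=\sA^*1_{I_1}B1_{I_1}\sA$. Since $|1_{I_1}\sA f|\le Ch^{-\sigma/8}\norm f_{1/2}$, estimate \eqref{eq:BJ} gives
\[
\norm{F-T^*\Lambda_aT}_{1/2\to-1/2}\le Ch^{\sigma/4}.
\]
By \eqref{eq:frame}, $T$ is uniformly bounded on $H^{1/2}(\pO)$, and
\[
\norm{f-Tf}_{t_1}\le Ch^{(t_2-t_1)\sigma/(8\alpha)}\norm f_{t_2},\qquad0\le t_1\le t_2\le\beta .
\]
It suffices to consider $\frac12<t\le\beta$. With $t'$ from Lemma \ref{lem:meyers},
\begin{align*}
|\ip{(\Lambda_a-T^*\Lambda_aT)f,g}|&\le|\ip{\Lambda_af,g-Tg}|+|\ip{\Lambda_a(f-Tf),Tg}|\\
&\le C\norm f_t\norm{g-Tg}_{t'}+C\norm{f-Tf}_{1/2}\norm g_{1/2}\le C_th^{c_t}\norm f_t\norm g_{1/2}.
\end{align*}
This proves \eqref{eq:T1}. The bound in $V_\mu$ follows by taking $\frac12<t<\beta-\frac D2$ and integrating.

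Finally, order the $\tilde\psi_\lambda$ by level and orthonormalize them in $H^{-1/2}(\pO)$, discarding dependent ones. They are complete, so this gives an orthonormal basis. Its Riesz representatives form an orthonormal basis of $H^{1/2}(\pO)$. In these two fixed bases, $F$ is a linear DeepONet with at most $|I_1|$ inputs and outputs. Its size is $O(|I_1|^2)\le\exp(CN^{1/D})$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{T2}}

The operators $\Lambda_{a'}$, $a'\in\ca Y$, are compact from $H^1(\pO)$ to $H^{-1/2}(\pO)$. They therefore form a separable set in that norm. Fix a sequence in $\ca Y$ whose operators are dense in this set. Let $\hat a$ be its first element satisfying
\[
\norm{\Lambda_{\hat a}-F}_{1\to-1/2}\le\inf_{a'\in\ca Y}\norm{\Lambda_{a'}-F}_{1\to-1/2}+\ca E .
\]
On the event of Theorem \ref{T1}, we have $\norm{\Lambda_{\hat a}-\Lambda_a}_{1\to-1/2}\le C\ca E^c$. If $\ca E$ is small, then $|\log(C\ca E^c)|\ge c\min\{N^{1/D},|\log\delta|\}$, and Lemma \ref{lem:weak} gives the claim. Otherwise the claim is trivial. \qed

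\begin{remark}\label{rem:gram}
Gram data give the rate $(\log N)^{-\theta}$ on $\ca Y$. Let $I=\{\lambda:j(\lambda)\le j\}$, with $j$ maximal subject to $|I|\le N/16$. Put $h=2^{-j}\le CN^{-1/D}$, and define $B$ and $\Xi$ as before. By Lemma \ref{lem:white}, with probability $1-Ce^{-cN}$ we have $\Xi\Xi^+=\Id$, $\norm{\Xi^+}\le K_0$ and
\[
\norm{N^{-1}\Gamma(a)-\Xi^TB\Xi}\le Cv(\ca I)v(\ca I\setminus I)\le Ch^{\sigma/2}.
\]
So $J=N^{-1}(\Xi^+)^T\Gamma(a)\Xi^+$ satisfies \eqref{eq:BJ}. Step 4 above and Lemma \ref{lem:weak} then apply.
\end{remark}

\section{Lower bounds}\label{S:lower}

\subsection{Proof of Theorem \ref{T3}}

To lighten the notation, assume that $\Omega$ contains the closed ball $\{|x|\le2\}$. Using another interior ball changes only the constants. Let $\mathbb B$ be the unit ball. Throughout, $N$ is large and $n=N(N+1)/2$.

\medskip\noindent
\textbf{Step 1. Two interiors that are hard to distinguish.} This step is a radial form of the instability in \cite{Man}. Let $k\ge1$ be an integer, to be chosen last. Fix $0\ne\chi\in C_c^\infty(0,1)$. For $\tau\in[-1,1]^{2k}$ put
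\[
a_\tau(x)=1+c_1k^{-s}\sum_{i=1}^{2k}\tau_i\,\chi\big(4k(|x|-\tfrac12)-i+1\big),
\]
with $c_1$ so small that $\norm{a_\tau-1}_{C^s}\le\frac14$. These conductivities are radial and equal $1$ outside $\mathbb B$. Their Dirichlet-to-Neumann operators on $\mathbb B$ act on spherical harmonics of degree $l$ as multiplication by numbers $\lambda_l(\tau)\in[0,2l]$, which are continuous in $\tau$.

The $k$-skeleton of $[-1,1]^{2k}$ is $(k-1)$-connected, and the antipodal map acts freely on it. By the Borsuk--Ulam theorem \cite[Section 5.3]{Mat}, the odd map $\tau\mapsto(\lambda_l(\tau)-\lambda_l(-\tau))_{l=1}^k$ vanishes at some point $\tau$ of this skeleton. At least $k$ coordinates of that point equal $\pm1$. Thus $a_\pm=a_{\pm\tau}$ satisfy
\begin{equation}\label{eq:sep}
\norm{a_+-a_-}_{L^2(\mathbb B)}\ge ck^{-s}.
\end{equation}
Their operators $\Lambda_\pm^{\mathbb B}$ on $\mathbb B$ agree on all degrees $l\le k$.

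Write $u_\pm=u_{a_\pm}^f$. Let $\phi(r)$ be the coefficient of $u_-(r\,\cdot)$ along a normalized spherical harmonic $\mathsf Y$ of degree $l$. The function $\phi\mathsf Y$ is again a solution. For $1\le r\le2$, Dirichlet's principle gives
\[
r^{d-1}\phi(r)\phi'(r)=\int_{|x|<r}a_-|\nabla(\phi\mathsf Y)|^2\ge\tfrac12\,l\,r^{d-2}\phi(r)^2 .
\]
Hence $\phi(1)^2\le2^{-l}\phi(2)^2$, and therefore $\norm{(\Lambda^{\mathbb B}_+-\Lambda_-^{\mathbb B})u_-}_{L^2(\partial\mathbb B)}\le C2^{-k/4}\norm f_{1/2}$. The difference $w=u_+-u_-$ vanishes on $\pO$ and satisfies
\[
\int_{\Omega\setminus\mathbb B}|\nabla w|^2+\ip{\Lambda_+^{\mathbb B}w,w}=-\ip{(\Lambda_+^{\mathbb B}-\Lambda_-^{\mathbb B})u_-,w}.
\]
Using the trace theorem, and \eqref{eq:ale} in both $\Omega$ and $\mathbb B$, we conclude that
\begin{equation}\label{eq:close}
\norm{\nabla(u_{a_+}^f-u_{a_-}^f)}_{L^2(\Omega\setminus\mathbb B)}+\norm{(\Lambda_{a_+}-\Lambda_{a_-})f}_{-1/2}\le C2^{-k/4}\norm f_{1/2}.
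\end{equation}
All constants below are independent of $k$.

\medskip\noindent
\textbf{Step 2. The gradients near the boundary are nondegenerate.} Choose points $b_1,\dots,b_n\in\pO$ at mutual distance at least $c/n$. Put $t=N^{-4}$ and
\[
x_m=b_m-t\nu(b_m),\qquad x_m^*=b_m+t\nu(b_m),\qquad\ca Lf=\big(\nabla u_{a_-}^f(x_m)\big)_{m\le n}\in\R^{dn}.
\]
The map $\ca L$ is continuous on $H^{1/2}(\pO)$, since $u^f_{a_-}$ is harmonic in each ball $B(x_m,t)$.

Let $\Phi$ be the fundamental solution of the Laplacian. For $q=(q_m)\in\R^{dn}$ put $H_q=\sum_mq_m\cdot\nabla\Phi(\cdot-x_m^*)$ and $f_q=H_q|_{\pO}$. Then $\norm{f_q}_\beta\le N^C|q|$. Write $u_{a_-}^{f_q}=H_q+w$ with $w\in H_0^1(\Omega)$. The energy estimate gives
\[
\norm w_{H^1}\le C\norm{\nabla H_q}_{L^2(\mathbb B)}\le C\sqrt n\,|q| .
\]
The function $w$ is harmonic outside $\overline{\mathbb B}$ and vanishes on $\pO$. Boundary regularity gives $|\nabla w(x_m)|\le C\sqrt n\,|q|$.

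The matrix $\nabla^2\Phi(x)$ is a nonzero constant times $|x|^{-d}(\Id-d\,xx^T/|x|^2)$. So $q\mapsto\ca Lf_q$ is the sum of a block diagonal matrix, with singular values at least $ct^{-d}=cN^{4d}$, and a matrix of norm at most $Cn^{d+1}\le CN^{2d+2}$. It is therefore invertible, with inverse of norm at most $1$.

Thus $\ca L$ has a right inverse into $H^\beta(\pO)$ of norm at most $N^C$. It follows that $\norm{\ca L^*q}_{-\beta}\ge N^{-C}|q|$. By Assumption \ref{ass},
\begin{equation}\label{eq:cov}
\operatorname{Cov}(\ca Lf_i)\ge\varsigma^2\,\Id,\qquad\varsigma=N^{-C}.
\end{equation}

\medskip\noindent
\textbf{Step 3. Small inclusions move the Gram matrix in every direction.} Let $u_i=u_{a_-}^{f_i}$ and
\[
Z_m=\big(\nabla u_i(x_m)\cdot\nabla u_j(x_m)\big)_{i,j\le N}.
\]
These are $n$ vectors in the $n$-dimensional space of symmetric matrices, which we equip with the Frobenius inner product. We bound their independence through distances to hyperplanes, as in \cite{RV}.

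By \eqref{eq:cov}, we may write $\nabla u_i(x_m)=\varsigma g_{i,m}+\zeta_{i,m}$ in law. Here the $g_{i,m}$ are independent standard Gaussian vectors in $\R^d$, independent of $\zeta$. Fix $m$, and condition on $\zeta$ and on all $g_{i,m'}$ with $m'\ne m$. Choose a symmetric matrix $A$ of Frobenius norm $1$ orthogonal to every $Z_{m'}$, $m'\ne m$. It has an eigenvalue $\lambda$ with $|\lambda|\ge N^{-1/2}$.

Diagonalize $A$, and condition on all but one scalar Gaussian coordinate $g$ in that eigendirection. Then $\ip{A,Z_m}=\varsigma^2\lambda(g+c')^2+c''$ with fixed real numbers $c',c''$. Hence
\[
\PP\big(|\ip{A,Z_m}|\le\varsigma^2N^{-6}\big)\le C(N^{-6}N^{1/2})^{1/2}=CN^{-11/4}.
\]
By a union bound and Markov's inequality, there is an event $\ca G$, depending only on the voltages and of probability $1-o(1)$, on which
\[
\dist\big(Z_m,\operatorname{span}_{m'\ne m}Z_{m'}\big)\ge\varsigma^2N^{-6}\ \text{ for all }m,\qquad\norm{f_i}_{1/2}\le N\ \text{ for all }i .
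\]
On $\ca G$, the matrix $\sum z_mZ_m$ has Frobenius norm at least $\varsigma^2N^{-6}\max_m|z_m|$.

Let $\varphi_m\ge0$ be a standard mollifier of integral $1$ supported in $B(x_m,r)$, where $r\le t/4$. Interior estimates for harmonic functions give $\int\varphi_m\nabla u_i\cdot\nabla u_j=(Z_m)_{ij}+O(rN^C)$ on $\ca G$. Fix $r$ to be a sufficiently large negative power of $N$. Then, on $\ca G$, the linear map
\[
\ca Zz=\Big(\sum_mz_m\int_\Omega\varphi_m\nabla u_i\cdot\nabla u_j\Big)_{i,j\le N}
\]
is a bijection from $\R^n$ onto the symmetric matrices, with $\norm{\ca Z^{-1}}\le N^C$.

\medskip\noindent
\textbf{Step 4. The prior.} For $z\in\ca C=[-\rho,\rho]^n$ put $a_{\pm,z}=a_\pm+\sum_mz_m\varphi_m$. These conductivities lie in $\ca B_s$ if $\rho$ is a sufficiently large negative power of $N$. Fix voltages in $\ca G$, and define
\[
\Psi_\pm(z)=\ca Z^{-1}\big(\Gamma(a_{\pm,z})-\Gamma(a_-)\big).
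\]
By \eqref{eq:ale} and \eqref{eq:lip}, these maps are $C^1$, and
\[
\partial_{z_m}\Gamma(a_{\pm,z})_{ij}=\int_\Omega\varphi_m\nabla u^{f_i}_{a_{\pm,z}}\cdot\nabla u^{f_j}_{a_{\pm,z}} .
\]
The $\varphi_m$ are supported outside $\mathbb B$. So \eqref{eq:lip} and \eqref{eq:close} give, in the maximum norm of $\R^n$ and the associated operator norm,
\[
\norm{\Psi_\pm'(z)-\Id}_\infty\le N^{C_4}(\rho+2^{-k/4}),\qquad|\Psi_\pm(0)|_\infty\le N^{C_4}2^{-k/4}.
\]
Choose first $\rho=N^{-C_5}$ and then $k=\lceil C_6\log N\rceil$, with $C_5$ and $C_6$ so large that on $\ca C$
\begin{equation}\label{eq:Psi}
\norm{\Psi_\pm'(z)-\Id}_\infty\le N^{-3},\qquad|\Psi_\pm(z)-z|_\infty\le2N^{-3}\rho .
\end{equation}
Let $\eta_N$ be the law of $a_{\pm,z}$ when the sign is fair and $z$ is independent and uniform on $\ca C$. This measure does not depend on the voltages.

\medskip\noindent
\textbf{Step 5. Conclusion.} By \eqref{eq:Psi} and the contraction principle, each $\Psi_\pm$ is injective on $\ca C$, and its image contains $(1-2N^{-3})\ca C$. Its Jacobian is at most $(1+N^{-3})^n$. So the laws of $\Psi_+(z)$ and $\Psi_-(z)$ both have density at least $(1+N^{-3})^{-n}|\ca C|^{-1}$ on that smaller cube. They therefore share a mass of at least
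\[
\Big(\frac{1-2N^{-3}}{1+N^{-3}}\Big)^n\ge1-\frac3N .
\]
For fixed voltages in $\ca G$, the matrix $\Gamma(a_{\pm,z})$ is an affine function of $\Psi_\pm(z)$, and this function does not involve the sign. Hence any guess of the sign from Gram data is wrong with probability at least $\frac12(1-3/N)\PP(\ca G)\ge\frac13$.

An estimator $\hat a$ defines a guess: take the sign for which $a_\pm$ is closer to $\hat a$ in $L^2(\mathbb B)$. By \eqref{eq:sep}, a wrong guess forces $\norm{\hat a-a}_{L^2}\ge\frac c2k^{-s}$. Since $k\le C\log N$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{T4}}

We compare the number of distinguishable operators with the number of possible answers to one experiment. The packing bound in Step 1 has the same order as the entropy bound of Sarieddine and Jimenez \cite{SJ}; we prove it in the norm that we need. Fix a cube $q$ of side $r$ with $2q\Subset\Omega$.

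\medskip\noindent
\textbf{Step 1. Many operators.} Let $T$ be symmetric. Assumption \ref{ass} with $\varphi=Tg$ gives $\norm{Tg}_{-\beta}\le K\norm T_{V_\mu}\norm g_{1/2}$. Hence
\begin{equation}\label{eq:Vlow}
|\ip{Tf,g}|\le C\norm T_{V_\mu}\norm f_\beta\norm g_\beta .
\end{equation}
We extend all forms bilinearly to complex functions. For large $n$, let $\ca P_n$ be the space of real trigonometric polynomials on $q$ with frequencies $\xi\in(2\pi/r)\mathbb Z^d$, $0<|\xi|\le n$, extended by zero. Its dimension is at least $cn^d$.

Let $w,w'\in\ca P_n$ have supremum norm at most $\rho\le\frac12$. One of the frequencies satisfies
\[
\Big|\int(w-w')e^{-i\xi\cdot x}\,dx\Big|\ge cn^{-d}\norm{w-w'}_{L^\infty}.
\]
Take $\xi^\perp\perp\xi$ with $|\xi^\perp|=|\xi|$, and let $f,g$ be the traces of Calder\'on's harmonic exponentials $e^{(-i\xi\pm\xi^\perp)\cdot x/2}$. Their $H^\beta$ norms are at most $e^{Cn}$. By \eqref{eq:ale} and \eqref{eq:lip},
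\[
\ip{(\Lambda_{1+w}-\Lambda_{1+w'})f,g}=-\frac{|\xi|^2}2\int(w-w')e^{-i\xi\cdot x}\,dx+O\big(\rho e^{Cn}\norm{w-w'}_{L^\infty}\big).
\]
Take $\rho=e^{-C'n}$ with $C'$ large. Then \eqref{eq:Vlow} gives $\norm{\Lambda_{1+w}-\Lambda_{1+w'}}_{V_\mu}\ge e^{-Cn}\norm{w-w'}_{L^\infty}$.

By a volume comparison, the ball of radius $\rho$ in $\ca P_n$ contains at least $\exp(cn^{d+1})$ points that are $\rho e^{-n}$-separated. Choose $n=\lfloor c'\log(1/\varepsilon)\rfloor$ with $c'$ small. We obtain a family $\ca F\subset\ca X_M$ of at least $\exp(cn^{d+1})$ conductivities whose operators are more than $2\varepsilon$ apart in $V_\mu$.

\medskip\noindent
\textbf{Step 2. Few answers.} Let $T_q$ be the operator of Lemma \ref{lem:width} for the conductivity $1$. For $a\in\ca F$, identity \eqref{eq:ale} gives
\[
(\Lambda_a-\Lambda_1)f=T_q^*\big((a-1)\nabla u_a^f\big).
\]
If $\norm f_{1/2}=1$, this vector lies in the image under $T_q^*$ of a fixed ball. By Lemma \ref{lem:width}, that image is within $\varepsilon^A/2$ of a bounded subset of a space of dimension $C_An^{d-1}$. It therefore has an $\varepsilon^A$-net with at most $\exp(C_An^d)$ points.

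Answer each voltage $f\ne0$ by $\Lambda_1f+\norm f_{1/2}\,y$, where $y$ is a net point nearest to $(\Lambda_a-\Lambda_1)f/\norm f_{1/2}$. These answers satisfy \eqref{eq:noise}. Once its internal randomness is fixed, the procedure has at most $\exp(C_ANn^d)$ possible outputs. Each output is $\varepsilon$-close to at most one operator of the family. Averaging over $\ca F$ gives
\[
\tfrac12\le\exp\big(C_ANn^d-cn^{d+1}\big),
\]
and so $N\ge c_An$. \qed

\section{Discussion}\label{S:disc}

\subsection{Conclusions}

Under Assumption \ref{ass}, Theorem \ref{T1} makes the approximation of $\Lambda_a$ in \cite{CMV} constructive and quantitative. The network is computed by pseudoinverses and singular value decompositions of matrices of polynomial size, from a polylogarithmic training set. Theorems \ref{T2} and \ref{T3} show that $V_\mu$ and $W_\mu$, which serve equally well for universal approximation, behave very differently once they are sampled.

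\subsection{Stability and reconstruction}

The results bound the number of experiments, and they do not remove the instability of the inverse problem. To recover $a$ with error $\varepsilon$, Theorem \ref{T2} uses polynomially many experiments, but each current must be recorded with precision and spatial resolution exponentially small in a power of $1/\varepsilon$. The demand on precision is unavoidable by \cite{Man}. The passage from $F$ to $\hat a$ is a minimization, for which we claim no efficient algorithm. Finally, the exceptional event in Theorems \ref{T1} and \ref{T2} depends on $a$, although its probability is bounded uniformly.

\subsection{Unsolved problems}

For $d\ge3$, Theorems \ref{T1} and \ref{T4} leave a gap between $\log(1/\varepsilon)$ and $\log^{d-1}(1/\varepsilon)$. The proof of Theorem \ref{T4} uses a small noise, and we do not prove it for exact currents. The exponent in Theorem \ref{T2} is inherited from known stability estimates and is not claimed to be sharp. It would also be of interest to treat Gaussian measures whose covariance is not comparable to a Sobolev norm, and random measurement noise.

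\end{document}
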